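# Revenue Maximization under Hard Competition: Budgets and the Value of Timing

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentivized social advertising, a platform (the host) recruits paid seed users for several advertisers. Each advertiser's budget must cover both its seeds and the engagements they trigger. Known guarantees for this model let the ads spread independently. We study *hard competition*, in which every user engages with at most one ad, so that ads block one another's cascades and change one another's bills.

Let $T$ be the number of distinct topic distributions among the ads, and let $\Delta$ be the largest price ratio between two ads with the same distribution. Let $\Lambda(\Delta)$ equal $2+\log_2\Delta$ at powers of two and be linear in between. When single seeds are small relative to budgets, we determine the approximability of the host's revenue exactly. If all seeds are launched together, the best polynomial-time ratio is $1/(T\Lambda(\Delta))$. If the host chooses launch times, in advance or adaptively, it is $(1-1/e)/T$, whatever the prices. We also show that choosing launch times in advance can raise the optimal revenue by a factor of $T\Lambda(\Delta)$, and no more. For arbitrary affordable seeds, the best ratio for a simultaneous launch is still $\Theta(1/(T\Lambda(\Delta)))$.

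## 1. Introduction

A social network can sell more than space in a news feed. It can pay influential users to endorse an ad, and then charge the advertiser for every engagement in the resulting cascade.

**Incentivized social advertising.** Aslay, Bonchi, Lakshmanan and Lu [3] formalized the host's problem in this market and gave greedy algorithms with instance-dependent guarantees. In their model, ads compete only for endorsers: a user can be a seed for one ad, but can engage with all of them. They left open how to integrate hard competition into the propagation itself, and how to run campaigns adaptively.

**Hard competition.** Suppose that a user engages only with the first ad that persuades her. A cheap ad can now take users from an expensive one, and an ad on one topic can occupy users through whom another would have spread. Revenue is no longer monotone or submodular.

Budgets add a further difficulty. An advertiser can spend its whole budget on users whom a rival would have reached anyway. Removing a seed from one ad can also push another over its budget. Feasible allocations therefore do not form an independence system, which is the structure used in [3].

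**Contributions and roadmap.** We formulate the problem in Section 2 and obtain the following thresholds for small seeds.

| Launch mode | Best polynomial-time ratio |
|---|---|
| Simultaneous | $1/(T\Lambda(\Delta))$ |
| Staggered | $(1-1/e)/T$ |
| Adaptive | $(1-1/e)/T$ |

- We prove that exceeding these ratios is NP-hard (Section 3). Even with one topic and one price, the simultaneous threshold is $1/2$.
- We attain the simultaneous threshold by throttling the solution of a linear program (Section 3.1). The analysis also shows that staggering is worth a factor of exactly $T\Lambda(\Delta)$ in the worst case, with no complexity assumption.
- We attain the other two thresholds with one greedy algorithm (Section 3.2). In the adaptive mode it competes with the optimal adaptive policy.
- We implement both algorithms by sampling, without relaxing any budget, and we treat large seeds (Section 4).

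Section 5 discusses related work and Section 6 lists what remains open.

## 2. Problem statement

**Business model.** There are $h$ advertisers, each with one ad. Advertiser $i$ has a budget $B_i$. It pays the host a price $q_i>0$ per engagement, and pays an incentive $c_i(u)\ge0$ for each of its seeds $u$.

**Propagation model.** The network is a directed graph $G=(V,E)$ with $n$ users. As in [3], the topic distribution of ad $i$ determines arc probabilities $p^i_{uv}$. A *group* is a maximal set of ads with identical probabilities; such ads are in "pure competition" in the terminology of [3]. There are $T$ groups, and prices within a group differ by a factor of at most $\Delta$. We write

$$\Lambda=\Lambda(\Delta)=d+1+\Delta/2^d,\qquad d=\lfloor\log_2\Delta\rfloor .$$

A *plan* $\vec S$ consists of disjoint seed sets $S_1,\dots,S_h$ and a nonnegative integer launch time for each seed. Step $t$ of the propagation has two parts.

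1. Every user $u$ who engaged with an ad $i$ at step $t-1$ tries each unengaged out-neighbor $v$, succeeding independently with probability $p^i_{uv}$. A user who receives successful attempts picks one uniformly and engages with its ad.
2. Every still unengaged seed with launch time $t$ engages with its own ad.

No user engages twice. Let $\sigma_i(\vec S)$ be the expected number of engagements with ad $i$. The host's revenue and the payment of advertiser $i$ are

$$\pi(\vec S)=\sum_i q_i\sigma_i(\vec S),\qquad \rho_i(\vec S)=q_i\sigma_i(\vec S)+\sum_{u\in S_i}c_i(u).$$

**Problem 1 (Competitive revenue maximization).** *Maximize $\pi(\vec S)$ subject to $\rho_i(\vec S)\le B_i$ for all $i$.*

In the *simultaneous* mode all launch times are $0$. In the *staggered* mode they are arbitrary but fixed in advance.

In the *adaptive* mode the host launches one unengaged seed at a time and observes its whole cascade before continuing. Each launch is *booked* at its incentive plus $q_i$ times its expected number of engagements, given the history. The total booked to $i$ must be at most $B_i$ on every run. The objective is expected revenue.

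**Small seeds.** Let $\sigma_i(u)$ be the expected spread of ad $i$ when $u$ is the only seed in the network. An instance is *$\delta$-small* if

$$c_i(u)+q_i\sigma_i(u)\le\delta B_i\quad\text{for all }u,i .$$

We always assume $\delta\le1$, so every single seed is affordable. Since $\sigma_i(u)\ge1$, this gives $q_i\le B_i$.

## 3. Hardness and Approximation

**Hardness.** We use the following form of Label Cover [2, 21]. The input is a bipartite graph with edge set $F$, and a nonempty set of allowed label pairs for each edge. For every $s>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $s$ fraction of the edges. Both cases are preserved by adding unused labels and by taking disjoint copies.

From it we build a sequence of set families in which, in the negative case, hitting a little of one family forces hitting almost all of every later one.

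**Lemma 1.** *Fix $L\ge1$ and $\eta,\zeta\in(0,1)$. Consider a set $P$ of points and multisets $\mathcal F_0,\dots,\mathcal F_L$ of subsets of $P$, where $\mathcal F_0=\{P_f:f\in F\}$ partitions $P$ into nonempty classes. Let $\varphi_\ell(S)$ be the fraction of members of $\mathcal F_\ell$ that meet $S$. Even when $\varphi_\ell(\{p\})\le\zeta$ for all $p,\ell$, it is NP-hard to distinguish:*

- *YES: some $S$ with one point in each class has $\varphi_\ell(S)\le\eta$ for all $\ell\ge1$.*
- *NO: for every $S$ and all $\ell<\ell'$, if $\varphi_\ell(S)>\eta$ then $\varphi_{\ell'}(S)\ge1-\eta$.*

*Proof.* Put $K=\lceil\eta^{-2}\rceil$ and $M=K^{L+1}$. Take Label Cover with $s<\eta^3/(8M^2)$, and pad the alphabet so that $|\Sigma|=tM$ for an integer $t$. A point of $P_f$ is the edge $f$ together with an allowed pair of labels.

A *token* consists of an edge, one of its endpoints $z$, and a label $a$. It stands for the set of all points that give label $a$ to $z$. Let $\mu(S)$ be the fraction of tokens that meet $S$. For $\ell\ge1$, let $\mathcal F_\ell$ consist of the unions of all ordered $tK^\ell$-tuples of tokens. This has polynomial size, and

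$$\varphi_\ell(S)=1-(1-\mu(S))^{tK^\ell}.$$

Starting from at least $tK^L/\zeta$ disjoint copies of the instance ensures $\varphi_\ell(\{p\})\le\zeta$.

A satisfying labeling gives a set $S$ with one point in each class and $\mu(S)=1/|\Sigma|$. Hence $\varphi_\ell(S)\le K^L/M\le\eta$ for $\ell\ge1$.

Now take a negative instance. For $\ell\ge1$, the implication follows from $1-\varphi_{\ell+1}=(1-\varphi_\ell)^K$ and $(1-\eta)^K\le\eta$.

For $\ell=0$, suppose that $\varphi_0(S)>\eta$ and $\mu(S)\le1/t$. Let $k(z)$ be the number of labels that $S$ gives to $z$. The average of $k(z)+k(z')$ over edges $zz'$ is $2|\Sigma|\mu(S)\le2M$. By Markov's inequality, more than an $\eta/2$ fraction of the edges have a point in $S$ and satisfy $k(z)+k(z')\le4M/\eta$. Give every vertex a uniformly random one of its labels. Each such edge is satisfied with probability at least $(\eta/2M)^2$, contradicting the choice of $s$. Thus $\varphi_0(S)>\eta$ implies $\mu(S)>1/t$, and so $\varphi_{\ell'}(S)\ge1-e^{-K}\ge1-\eta$ for all $\ell'\ge1$. ∎

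**Theorem 1.** *Fix $T$, a rational $\Delta\ge1$, and $\varepsilon>0$. There is an $h$ such that, for every $\delta>0$, the simultaneous problem on $\delta$-small instances with $h$ ads is NP-hard to approximate within $1/(T\Lambda)+\varepsilon$. This holds even if, for each $i$, the incentive $c_i(u)$ is a nondecreasing function of $\sigma_i(u)$.*

*Proof.* **Prices.** Let $J>\Delta$ be a large power of two, and put $w_k=J/2^{\lfloor\log_2k\rfloor}$. Use $h=T(2J-1)$ ads, numbered so that each group is a block of $2J-1$ consecutive ads. The $k$-th ad of each group has price $\min(\Delta,w_k)\in[1,\Delta]$. We have

$$\sum_{k=j}^{2j-1}w_k=J\ \text{ for all }j\ge1,\qquad\sum_{k=1}^{2J-1}\min(\Delta,w_k)=\Lambda J-\Delta. \tag{1}$$

The first identity follows by induction from $w_j=w_{2j}+w_{2j+1}$. In the second, each of the values $w_k=1,2,\dots,2^d$ contributes $J$ in total, and the remaining $J/2^d-1$ terms equal $\Delta$.

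**Network.** Take a small $\eta\le1/(3h)$ and apply Lemma 1 with $L=h$. Repeat members so that all families have the same size $Q\ge\max(|F|/\eta^2,1/\zeta)$, and number the members of each family.

For each $a\in[h]$, create a copy $P^a$ of $P$, whose nodes we call *sources*. Also create *territory* $a$, consisting of $Q$ *gates*, each with $D\ge h$ private *leaves*. Put $X=QD$.

For $b\le a$, join the copy of $p$ in $P^a$ to the $j$-th gate of territory $b$ whenever $p$ lies in the $j$-th member of $\mathcal F_{a-b}$. Use a private directed path of length $h+1-a$, with probability $1$ for all ads. Thus higher-numbered copies arrive first. The arcs from the gates of territory $b$ to their leaves have probability $1$ for the group of ad $b$, and $0$ for other groups. One latent topic per group realizes these probabilities.

So far, every node has spread at most $Y=\lceil3h\zeta X\rceil$. For each $a$, add $aY$ padding nodes, with arcs of probability $1$ from all of $P^a$. A source in $P^a$ now has spread in $(aY,(a+1)Y]$ for every ad. Set

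$$B_a=(1+3h\eta)q_aX,\qquad c_a(u)=\begin{cases}\eta q_aX/|F|&\text{if }\sigma_a(u)\le(a+1)Y,\\ \delta q_aX/2&\text{otherwise.}\end{cases}$$

Call the two cases *cheap* and *expensive*. The expensive nodes for ad $a$ are exactly the sources in copies numbered above $a$.

Choose the constant $\zeta$ small, and then $D$ polynomially large, so that:

- at most $\eta X$ nodes are not leaves of gates;
- $(h+1)Y\le\delta X/2$ and $\eta/|F|\le\delta/2$, using $1/|F|\le\zeta$;
- $4h^2\zeta/\delta\le\eta$.

The instance is then $\delta$-small, and its incentives are monotone in spread.

**YES case.** Give ad $a$ the copy of $S$ in $P^a$, at cost $\eta q_aX$. It wins all but an $h\eta$ fraction of its own territory, and at most an $\eta$ fraction of any other. The plan is feasible, and by (1) it earns at least $(1-h\eta)T(\Lambda J-\Delta)X$.

**NO case.** Fix a feasible plan. Constants in $O(\cdot)$ may depend on $h$ and $\Delta$. Each ad has at most $2|F|/\eta$ cheap seeds and $4/\delta$ expensive ones.

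Call a seed *regular* if it is a source that is cheap for its ad. A node that is not a source reaches at most one gate, and a source reaches at most $h\zeta Q$. Irregular seeds therefore reach only $O(\eta)Q$ gates. We disregard the leaves of those gates, the leaves that are seeds, and the revenue from non-leaves. Together these account for $O(\eta)X$ revenue.

Let $Z_a\subseteq P$ correspond to the regular seeds in $P^a$, whichever ads they carry. Each remaining gate is won from the highest-numbered copy whose seeds reach it. By regularity, the index of the winning ad is at least the number of that copy.

Let $b$ be the largest index such that $\varphi_{a-b}(Z_a)>\eta$ for some $a\ge b$. If there is none, the revenue is $O(\eta)X$. Otherwise:

- territories above $b$ contain only $O(\eta)Q$ engaged gates;
- territory $b$ is reached only from copies numbered at least $b$;
- by Lemma 1, $Z_a$ reaches all but an $\eta$ fraction of each territory below $b$.

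So, with $O(\eta)Q$ exceptions, every engaged gate lies in a territory of index at most $b$ and is won by an ad of index at least $b$. Its leaves engage only if these two indices belong to the same group, which must then be the group of $b$.

Suppose that $b$ is the $j$-th ad of its group. At most $jX$ leaves are sold in this way, to ads in positions $j$ and later, and each ad can buy at most $(1+3h\eta)X$. Since $w_k$ is nonincreasing, the revenue is at most

$$(1+3h\eta)X\sum_{k=j}^{2j-1}w_k+O(\eta)X=(J+O(\eta))X .$$

Taking $J$ large and then $\eta$ small proves the theorem. ∎

The second reduction also uses a strengthening of Feige's theorem [11] proved in [10, Proposition 3.2]. Fix $M>1$ and $0<\eta<1/e$. Given a set system and an integer $k$, it is NP-hard to distinguish whether $k$ sets cover the universe $U$, or every $\beta k$ sets, for $\beta\le M$, cover at most a $1-e^{-\beta}+\eta$ fraction. With $M=1+\ln(1/\eta)$, the bound $1-e^{-\beta}+2\eta$ holds for all $\beta$ in the second case.

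**Theorem 2.** *For every $T$ and all $\varepsilon,\delta>0$, the staggered and adaptive problems on $\delta$-small instances are NP-hard to approximate within $(1-1/e)/T+\varepsilon$. This holds with $T$ ads, equal prices and equal incentives.*

*Proof.* Reduce one SAT instance both to the covering problem above and to Lemma 1, with $L=1$ and $\zeta=\delta/2$. Both outputs are positive or both are negative.

Ad $a$ has a source $(a,p,A)$ for every point $p$ and every set $A$ of the set system. Its territory has a gate $(a,f,x,C)$ for every $f\in F$, $x\in U$ and $C\in\mathcal F_1$. Repeat members of $\mathcal F_1$ so that a territory has $Q\ge k|F|/\eta$ gates. Each gate has $D$ private leaves. Put $X=QD$, with $D$ so large that at most $\eta X$ nodes are not leaves.

The source $(a,p,A)$ has:

- a private path of length two to $(a,f,x,C)$ whenever $p\in P_f$ and $x\in A$;
- an arc to $(b,f,x,C)$ whenever $b\ne a$ and $p\in C$.

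These arcs, and those leaving the gates of territory $a$, have probability $1$ for ad $a$ and $0$ for the others. All prices are $1$, all incentives are $2n$, and all budgets are $2nk|F|+n$. The instance is $\delta$-small, and feasibility means at most $k|F|$ seeds per ad.

In the YES case, ad $a$ seeds every $(a,p,A)$ with $p\in S$ and $A$ in the cover. For any launch times it wins all but a $T\eta$ fraction of its territory. The revenue is at least $T(1-T\eta)X$.

In the NO case, a seed that is not a source of its own ad reaches at most one gate. Such seeds and all non-leaves contribute $O(\eta)X$ revenue. Let $Z_a(t)$ be the set of points used by the remaining seeds of $a$ launched by time $t$. Let $t$ be the first time at which $\varphi_0(Z_a(t))>\eta$ for some $a$. If there is none, the revenue is $O(\eta)X$.

By step $t+1$, all but an $\eta$ fraction of the gates in each territory $b\ne a$ are engaged. Seeds of $b$ launched at time $t$ or later reach these gates too late. Earlier seeds of $b$ reach at most an $\eta$ fraction of its territory. The other territories thus yield $O(\eta)X$.

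If $\beta_fk$ seeds of $a$ use class $f$, the average of $\beta_f$ is at most $1$. By concavity, $a$ reaches at most a $1-1/e+2\eta$ fraction of its territory. The revenue is at most $(1-1/e+O(\eta))X$.

When seeds are launched one at a time, this network is deterministic. Every run of an adaptive policy is therefore a feasible staggered plan, and the same bound applies. Taking $\eta$ small finishes the proof. ∎

**Approximation analysis.** A *world* consists of an independent live-arc graph [17] for each group, and an independent uniform order on the in-neighbors of each user. An attempt succeeds if its arc is live for the ad's group, and ties are broken by the orders. This reproduces the propagation model.

For a group $g$, the *reverse-reachable (RR) set* [6] of a user $v$ consists of the users with a path to $v$ in the live graph of $g$. If $v$ engages with an ad $i\in g$, under any plan, then this set meets $S_i$.

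**Lemma 2.** *Each RR set of $g$ has a linear order, depending only on the world and on $v$, with the following property. If only ads of $g$ have seeds, and these are launched simultaneously, then $v$ engages with the ad of the first seed in its RR set, if there is one.*

*Proof.* Order the live paths ending at $v$ by length. Break ties lexicographically, reading backwards from $v$ and using the in-neighbor orders. Rank users by their least path. If the nearest seed is at distance $t>0$, then $v$ copies its first live in-neighbor among those that engaged at step $t-1$. By induction on $t$, its ad comes along the least path that starts at a seed. ∎

Fix $0<\eta\le1/10$. For the two non-adaptive modes, we assume in this section that the world is drawn uniformly from an explicit list of $N$ worlds. Section 4 removes this assumption. To leave room for sampling error, the benchmark $\vec S^*$ may be any *staggered* plan with $\rho_i(\vec S^*)\le(1+\eta)B_i$, while our plans will satisfy $\rho_i\le(1-\eta)B_i$.

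### 3.1 Throttled Rounding Algorithm

For a group $g$, let $R$ range over its $nN$ ordered RR sets, one for each user and listed world. Let $\mathrm{LP}_g$ be the maximum of $\sum_{i\in g}q_i\nu_i$ over $x,y\ge0$ satisfying

$$\nu_i=\frac1N\sum_Ry_{iR},\qquad y_{iR}\le\sum_{u\in R}x_{iu},\qquad\sum_{i\in g}y_{iR}\le1,\qquad\sum_{i\in g}x_{iu}\le1,$$

$$q_i\nu_i+\sum_uc_i(u)x_{iu}\le(1-5\eta)B_i .$$

The indicators of a plan's seeds and engagements satisfy all these constraints except possibly the last. Scaling them down shows that, for any plan and any $\gamma\ge1-5\eta$,

$$\rho_i\le\gamma B_i\ \text{ for all }i\in g\quad\Longrightarrow\quad\sum_{i\in g}q_i\sigma_i\le\frac{\gamma}{1-5\eta}\mathrm{LP}_g. \tag{2}$$

For $\theta>0$, define

$$\kappa_\theta(q)=\min(q,2\theta)-\min(q,\theta).$$

This equals $0$ for $q\le\theta$, and $\min(\theta,q-\theta)$ otherwise.

**Lemma 3.** *For an optimal solution of the program, some $\theta\in\{q_i/2:i\in g\}$ satisfies*

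$$W:=\sum_{i\in g}\nu_i\kappa_\theta(q_i)\ \ge\ \frac{\mathrm{LP}_g}{\min(\Lambda,2h)}.$$

*Proof.* As a function of $\theta$, the sum is nondecreasing before the first point $q_i/2$, convex between consecutive such points, and nonincreasing after the last. Its maximum is therefore attained at one of them.

Rescale prices to lie in $[1,\Delta]$. Telescoping gives, for every $q$ in this interval,

$$q=\sum_{k=1}^{d+1}\kappa_{\Delta/2^k}(q)+\frac{\Delta}{2^d}\,\kappa_{1/2}(q).$$

The coefficients sum to $\Lambda$, so the maximum is at least $\mathrm{LP}_g/\Lambda$. Taking $\theta=q_i/2$ for the ad with the largest $q_i\nu_i$ shows that it is also at least $\mathrm{LP}_g/(2h)$. ∎

Let $I=\{i\in g:q_i>\theta\}$. Given *throttles* $t\in[0,1]^I$, let each user $u$ independently choose at most one ad, becoming a seed of $i$ with probability $t_ix_{iu}$. Put $z_u=\sum_{i\in I}t_ix_{iu}$. By Lemma 2, the expected number of engagements with $i$ is

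$$a_i(t)=\frac1N\sum_R\sum_{u\in R}t_ix_{iu}\prod_{w\text{ before }u\text{ in }R}(1-z_w). \tag{3}$$

**Algorithm 1: Throttled Rounding**

1. Select the group $g$ with the largest $\mathrm{LP}_g$, an optimal solution, and $\theta$ as in Lemma 3.
2. Start from $t=0$. While some $i\in I$ has $t_i<1$ and $a_i(t)<\nu_i$, increase $t_i$ by $1/\lceil n^2/\eta\rceil$.
3. Draw the seeds with these throttles, and launch them simultaneously.
4. Return this plan if $\rho_i\le(1-\eta)B_i$ for all $i$. Otherwise return the empty plan.

The analysis uses Finner's inequality [12]. Let $f_\ell\ge0$ be functions of independent random variables, and let $\alpha_\ell\ge0$. If, for each variable, the weights $\alpha_\ell$ of the functions depending on it sum to at most $1$, then $\mathbb E\prod_\ell f_\ell^{\alpha_\ell}\le\prod_\ell(\mathbb Ef_\ell)^{\alpha_\ell}$.

**Theorem 3.** *If $\delta\le\eta^2/\ln(2h/\eta)$, Algorithm 1 runs in polynomial time and has expected revenue at least $(1-6\eta)\,\pi(\vec S^*)/(T\Lambda)$.*

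*Proof.* Step 2 makes at most $h\lceil n^2/\eta\rceil$ increments. By (3), an increment of $t_i$ raises $a_i$ by at most $\eta$, and raises no other $a_j$. At termination, therefore, $a_i\le\nu_i+\eta$, and so $\mathbb E\rho_i\le(1-4\eta)B_i$.

**Revenue before step 4.** Let $U_R=\prod_{u\in R}(1-z_u)$ be the probability that $R$ contains no seed. We claim that every $i\in I$ satisfies

$$a_i\ge\frac1N\sum_Ry_{iR}U_R. \tag{4}$$

This is immediate if $a_i\ge\nu_i$. Otherwise $t_i=1$, and (4) follows from (3), because each product there is at least $U_R$ and $\sum_{u\in R}x_{iu}\ge y_{iR}$.

Counting all engagements gives

$$\sum_{i\in I}a_i=\frac1N\sum_R(1-U_R)\ge\frac1N\sum_{i\in I}\sum_Ry_{iR}(1-U_R). \tag{5}$$

Multiply (5) by $\theta$ and (4) by $q_i-\theta$, and add:

$$\sum_{i\in I}q_ia_i\ \ge\ \frac1N\sum_{i\in I}\sum_Ry_{iR}\big[\theta(1-U_R)+(q_i-\theta)U_R\big]\ \ge\ \sum_{i\in I}\nu_i\kappa_\theta(q_i)=W.$$

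**Loss in step 4.** The variable $Z_i=\rho_i/B_i$ is a weighted sum of indicators. There is one of weight $q_i/(NB_i)$ for each $R$, which depends only on the choices of the users in $R$. There is also one of weight $c_i(u)/B_i$ for each user $u$. The terms depending on a given user have total weight at most $\delta$.

Apply Finner's inequality to the exponentials of $\eta$ times these indicators, with the weights divided by $\delta$. Using $e^\eta-1\le\eta(1+\eta)$, we get

$$\mathbb E\,e^{\eta Z_i/\delta}\le\exp\!\Big(\frac{e^\eta-1}{\delta}\,\mathbb EZ_i\Big)\le e^{\eta(1-3\eta)/\delta}.$$

Let $Z=\max_iZ_i$. The plan is discarded when $Z>1-\eta$. In that event, (2) bounds its revenue by $2Z\,\mathrm{LP}_g$. Moreover $Z\le e^{\eta(Z-1+\eta)/\delta}$, since $\eta\ge\delta$. The expected loss is thus at most

$$2\,\mathrm{LP}_g\sum_{i\in I}\mathbb E\,e^{\eta(Z_i-1+\eta)/\delta}\le2h\,\mathrm{LP}_g\,e^{-2\eta^2/\delta}\le\eta^2W .$$

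Finally, (2) gives $\mathrm{LP}_g\ge\frac{1-5\eta}{1+\eta}\,\pi(\vec S^*)/T$. Combining this with $W\ge\mathrm{LP}_g/\Lambda$ proves the bound. ∎

**Discussion.** Inequality (4) says that each advertiser wins at least as many users as remain unreached in its share of the fractional solution. Every user in that share is therefore worth either $\theta$ or $q_i-\theta$. These amounts balance at $q_i=2\theta$, which explains the base-two logarithm. The same doubling appears in the window $j,\dots,2j-1$ of (1).

### 3.2 Balanced Greedy Algorithm

The second algorithm serves one group, and lets each cascade finish before starting the next. In the staggered mode it uses launch times $0,n,2n,\dots$. The engaged set $A$ is then the set reachable from the launched seeds in the group's live graph.

Let $m(u)$ be the expected number of new engagements from launching $u$ next, given what the host knows. In the staggered mode this is the marginal spread of $u$. In the adaptive mode it is the spread of $u$ in $G-A$. We allow estimates $\tilde m(u)\in[m(u),(1+\eta)m(u)]$.

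Call $u$ a *candidate* if $m(u)>0$, and define

$$\lambda_i=\max_{u\text{ a candidate}}\frac{\tilde m(u)}{c_i(u)+q_i\tilde m(u)},\qquad\psi_i(s)=q_i(1-e^{s-1}).$$

If there is no candidate, put $\lambda_i=0$. The first expression is the cost-sensitive rule of [3]. The second is the AdWords priority of Mehta et al. [20].

**Algorithm 2: Balanced Greedy**

1. Pick a group $g$ uniformly at random, and set $s_i=0$ for $i\in g$. Call $i$ *active* while $s_i\le1-2\eta$.
2. While there are an active ad and a candidate:
   - select the active ad $i$ of highest priority $\psi_i(s_i)$;
   - launch for it a candidate $u$ attaining $\lambda_i$;
   - increase $s_i$ by $(c_i(u)+q_i\tilde m(u))/B_i$.

Run the benchmark in the same world as the algorithm. In the adaptive mode, the benchmark is an optimal policy. Let $O_i$ be the set of users who engage with $i$ in that run.

**Lemma 4.** *Between launches, every $i\in g$ satisfies*

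$$\mathbb E\big[\,|O_i\setminus A|\ \big|\ \text{the host's information}\,\big]\le(1+\eta)B_i\lambda_i .$$

*Proof.* Attribute each benchmark engagement to the seed from which it descends.

In the staggered mode, let $b_u$ be the expected number of users attributed to $u\in S_i^*$, and let $b'_u\le b_u$ count only those outside $A$. These users are reachable from $u$, so $b'_u\le m(u)$. The function $b\mapsto b/(c_i(u)+q_ib)$ is nondecreasing for $b>0$. Hence

$$b'_u\le\lambda_i\big(c_i(u)+q_ib'_u\big)\le\lambda_i\big(c_i(u)+q_ib_u\big). \tag{6}$$

Summing over $S_i^*$ proves the claim.

In the adaptive mode, suppose that the benchmark launches $u$ for $i$ when its engaged set is $A^*$. It books $c_i(u)+q_ib_u$, where $b_u$ is the spread of $u$ in $G-A^*$.

Condition on both histories. They expose only arcs leaving $A\cup A^*$, so the other arcs retain their independent distributions. No live arc of $g$ leaves $A$ for a user outside it. A user outside $A$ who is attributed to $u$ is therefore reached within $G-A-A^*$. The conditional expected number $b'_u$ of such users is at most $\min(m(u),b_u)$, and (6) holds again.

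Sum over the benchmark's launches for $i$, whose booked total is at most $B_i$ on every run, and take the expectation given the algorithm's history. ∎

**Theorem 4.** *Let $\delta\le\eta/2$. In both the staggered and the adaptive mode, Algorithm 2 uses at most $(1-\eta)B_i$ of each budget. Its expected revenue is at least $(1-1/e-5\eta)/T$ times that of the benchmark.*

*Proof.* A launch increases $s_i$ by at most $(1+\eta)\delta\le\eta$, which gives the budget bound.

Let $\Psi_v$ be the priority of the launch that engages $v$, or $0$ if there is none. When $v$ engages with $i$, credit $\Psi_v$ to the user and $q_i-\Psi_v$ to the ad. If $\Gamma_i$ is the total credit of ad $i$, the revenue is $\sum_v\Psi_v+\sum_i\Gamma_i$.

Fix $i\in g$ and $s\in[0,1-2\eta]$. Consider the moment just before the launch that first takes $s_i$ above $s$. If there is no such launch, take the end of the run, when no candidate remains. The host can recognize this moment, so Lemma 4 applies to it. Write $A(s)$ and $\lambda_i(s)$ for the values at that moment.

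A launch that takes $s_i$ from $a$ to $b$ yields at least $\lambda_iB_i(b-a)/(1+\eta)$ expected engagements. Each credits $q_ie^{a-1}$ to $i$, and $b-a\le\eta$. Hence

$$\mathbb E\Gamma_i\ge\frac{e^{-\eta}}{1+\eta}\int_0^{1-2\eta}q_ie^{s-1}B_i\,\mathbb E\lambda_i(s)\,ds\ \ge\ e^{-3\eta}\,\mathbb E\sum_{v\in O_i}\int_0^{1-2\eta}q_ie^{s-1}\mathbf 1[v\notin A(s)]\,ds .$$

Before that moment, $i$ was active with $s_i\le s$, so every earlier launch had priority at least $\psi_i(s)$. Thus $v\in A(s)$ implies $\psi_i(s)\le\Psi_v$. Since $\psi_i\ge0$ and $-\psi_i'(s)=q_ie^{s-1}$,

$$\Psi_v\ge\int_0^{1-2\eta}q_ie^{s-1}\mathbf 1[v\in A(s)]\,ds .$$

The sets $O_i$ are disjoint. Adding the two bounds shows that the expected revenue, given $g$, is at least

$$e^{-3\eta}\big(e^{-2\eta}-e^{-1}\big)\sum_{i\in g}q_i\,\mathbb E|O_i| .$$

The coefficient is at least $1-1/e-5\eta$. Averaging over $g$ finishes the proof. ∎

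**Discussion.** Choosing seeds is a coverage problem, and dividing users among budgets is a matching problem. Greedy treatment of either alone can lose a factor of $1-1/e$. The proof shows that the two losses do not multiply.

## 4. Algorithms from Samples

### 4.1 Spread Estimation and Budget Feasibility

We now return to the true distribution of worlds. An infeasible output counts as zero revenue.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for all $0<\xi\le\varepsilon<1$. Randomized algorithms, polynomial in the input size, $1/\varepsilon$ and $\log(1/\xi)$, respect every budget with probability at least $1-\xi$ and earn in expectation:*

1. *at least $(1-\varepsilon)/(T\Lambda)$ of the staggered optimum with a simultaneous plan, if $\delta\le c\,\varepsilon^2/\log(2h/\varepsilon)$;*
2. *at least $(1-\varepsilon)(1-1/e)/T$ of the optimum in the staggered mode, and likewise in the adaptive mode, if $\delta\le c\,\varepsilon$.*

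*Proof.* Let $\eta$ be a small constant multiple of $\varepsilon$. A gap between consecutive launch times can be shortened to $n$ without changing the outcome. So there are at most $(1+h(n^2+1))^n$ essentially different plans.

By Hoeffding's inequality and a union bound, polynomially many sampled worlds estimate every $\sigma_i(\vec S)$ within an additive $\eta/(hT\Lambda)$, except with probability $\eta\xi$. Let $\mathrm{OPT}$ be the staggered optimum. A single seed is feasible, so $q_i\le\mathrm{OPT}$. On the sample, therefore:

- every payment changes by at most $\eta B_i$;
- every plan's revenue changes by at most $\eta\,\mathrm{OPT}/(T\Lambda)$;
- the instance is $2\delta$-small, because $\sigma_i(u)\ge1$.

The true optimum is thus a valid benchmark on the sample, and a plan with sample payments at most $(1-\eta)B_i$ is truly feasible. Theorems 3 and 4 give the non-adaptive claims.

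In the adaptive mode, $1\le m(u)\le n$ for every unengaged user. Polynomially many independent simulations provide all of the at most $n^2$ required estimates, except with probability $\eta\xi$. Apply Theorem 4 to the idealized run in which any wrong estimate is replaced by the exact value. The actual run differs from it with probability at most $\eta\xi$. We may reduce this probability by a further factor of $nT$, so that the expected loss is at most $\eta/T$ times the optimum. ∎

The staggered optimum is at least the simultaneous one. Theorems 1, 2 and 5 therefore establish the thresholds of Section 1, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. They also yield an unconditional consequence.

**Corollary 1 (value of timing).** *Fix $T$ and a rational $\Delta$. As $\delta\log(2h)\to0$, the supremum of the ratio between the staggered and the simultaneous optimum tends to $T\Lambda(\Delta)$.*

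*Proof.* The upper bound is part 1 of Theorem 5.

For the lower bound, take a NO instance in the proof of Theorem 1. Its simultaneous optimum is at most $(J+O(\eta))X$. Give ad $a$ one source from each class of $P^a$, launched at time $an$. At that time, all earlier territories are fully engaged and territory $a$ is untouched. Each ad thus wins exactly its own territory. This plan is feasible and earns at least $T(\Lambda J-\Delta)X$. ∎

### 4.2 Seeds of Arbitrary Size

**Theorem 6.** *If every single seed is affordable, then a feasible simultaneous plan earning at least $1/(25\,T\Lambda)$ of the staggered optimum can be found in polynomial time, with high probability.*

*Proof.* Work on the sample above with $\eta=10^{-3}$. Split each group into $d+1\le\Lambda$ price bands of the form $[p,2p)$. Run the following procedure on each band $I$ separately, and keep the best plan.

Process the ads of $I$ one after another. Ad $i$ repeatedly takes a candidate attaining $\lambda_i$, with $\tilde m=m$, until $s_i>1-\eta$ or no candidate remains. Let $v_i$ be the sum of the marginal spreads of its seeds, and let $A$ be the final reachable set.

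Lemma 4 does not depend on how earlier seeds were chosen. Since the reachable set only grows, it gives $v_i\ge\frac{1-\eta}{1+\eta}\,\mathbb E|O_i\setminus A|$. Put $M=\sum_{i\in I}\mathbb E|O_i|$. Summing, and using $\sum_iv_i=\mathbb E|A|$, we obtain $\sum_iv_i\ge(1-\eta)M/2$.

Each ad now keeps either its last seed or all its other seeds, whichever has the larger sum $v'_i\ge v_i/2$ of recorded marginals. Set all launch times to $0$. While some ad has at least two seeds and a payment above $(1-\eta)B_i$, delete its seed with the fewest expected attributed engagements. The result is truly feasible, because an ad with one seed can always afford it.

An ad that loses a seed started with incentives at most $(1-\eta)B_i-q_iv'_i$. It therefore had more than $v'_i$ engagements just before its last deletion, and at least $v'_i/2$ just after. By Lemma 2, later deletions do not reduce this number.

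Let $C$ be the final expected number of engagements. Then $2C$ is at least the sum of $v'_i$ over the ads that lost a seed. By submodularity of reachability, $C$ is at least the sum of $v'_i$ over the other ads. Thus $3C\ge\sum_iv'_i$, and $C\ge(1-\eta)M/12$.

The plan earns at least $pC$, while the benchmark earns at most $2pM$ from $I$. Taking the best band and allowing for sampling error gives a ratio of at least $\big((1-\eta)^2/24-\eta\big)/(T\Lambda)\ge1/(25\,T\Lambda)$. ∎

## 5. Related work

**Social advertising.** The business model is that of Aslay et al. [3]. Han et al. [15] replaced their instance-dependent bounds by a ratio of about $1/(h+6)$ for $h\ge4$. Lakhotia and Kempe [18] obtained constant factors when revenue is capped by budgets and seeds are limited in number. Our linear program adapts their relaxation over RR sets. In all three papers, ads propagate independently.

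**Competitive viral marketing.** Bharathi et al. [5] studied first-arrival cascades from a competitor's viewpoint. Lu et al. [19] considered the host's fair allocation of seeds in a threshold model, and Borodin et al. [7] designed strategyproof mechanisms for total influence. In these works a budget limits seeds. Here it also limits engagements, and this is the source of the threshold $1/2$ at equal prices.

**Assortment optimization.** If budgets are dropped and each seed is tied to one ad, Lemma 2 turns the problem for one group into assortment optimization under ranking preferences. For that problem, Aouad et al. [1] proved a logarithmic guarantee and hardness of order $1/\log^{1-\varepsilon}\Delta$. Berbeglia and Joret [4] showed that the best price threshold earns $1/(1+\ln\Delta)$ of the optimum. We borrow the idea of a price threshold from this work. Theorem 1 shows that their constant cannot be attained once budgets are present.

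**Techniques.** The decoding in Lemma 1 is the standard one for Label Cover, used in a similar spirit for red-blue set cover [8]. The triangular network recalls the hard instance for online matching [16]. The use of Finner's inequality follows the tail bounds for read-$k$ families [13]. Theorem 4 combines the priority of [20], the gain splitting of [9], and the coupling of two adaptive policies in [14].

## 6. Conclusions

For small seeds, the number of topic groups and the price ratio determine the approximability of revenue maximization under hard competition. The factor $\Lambda(\Delta)$ comes entirely from launching the ads together. It disappears when the host orders launches by price and remaining budget.

Three questions remain open. First, for large seeds we determine the simultaneous threshold only up to a constant factor. Second, Theorem 1 lets the incentive function depend on the advertiser, and the exact threshold for a common function may be higher. Third, Algorithm 2 waits for every cascade to finish, and we do not know the best ratio with a fixed number of launch rounds.

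## References

[1] A. Aouad, V. Farias, R. Levi, D. Segev. The approximability of assortment optimization under ranking preferences. *Operations Research*, 2018.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[3] C. Aslay, F. Bonchi, L. V. S. Lakshmanan, W. Lu. Revenue maximization in incentivized social advertising. *PVLDB*, 2017. arXiv:1612.00531.

[4] G. Berbeglia, G. Joret. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. arXiv:1606.01371.

[5] S. Bharathi, D. Kempe, M. Salek. Competitive influence maximization in social networks. *WINE*, 2007.

[6] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

[7] A. Borodin, M. Braverman, B. Lucier, J. Oren. Strategyproof mechanisms for competitive influence in networks. *WWW*, 2013.

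[8] R. Carr, S. Doddi, G. Konjevod, M. Marathe. On the red-blue set cover problem. *SODA*, 2000.

[9] N. Devanur, K. Jain, R. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. *SODA*, 2013.

[10] T. Ezra, M. Feldman, M. Schlesinger. On the (in)approximability of combinatorial contracts. arXiv:2311.18425.

[11] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[12] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.

[13] D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-k families of functions. *Random Structures & Algorithms*, 2015.

[14] D. Golovin, A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 2011.

[15] K. Han, B. Wu, J. Tang, S. Cui, C. Aslay, L. V. S. Lakshmanan. Efficient and effective algorithms for revenue maximization in social advertising. *SIGMOD*, 2021.

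[16] R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.

[17] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[18] K. Lakhotia, D. Kempe. Approximation algorithms for coordinating ad campaigns on social networks. arXiv:1908.09185.

[19] W. Lu, F. Bonchi, A. Goyal, L. V. S. Lakshmanan. The bang for the buck: Fair competitive viral marketing from the host perspective. *KDD*, 2013.

[20] A. Mehta, A. Saberi, U. Vazirani, V. Vazirani. AdWords and generalized online matching. *J. ACM*, 2007.

[21] R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 1998.
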